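# The Limits of Efficient Correspondence in Principal Component Analysis for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis for binary trees starts from a correspondence, which decides at every split of every data tree which child goes on the left. Once it is fixed, the components can be found in linear time. We study how well the correspondence itself can be chosen, using the size of the support tree as the criterion. For data trees with at most $N$ nodes, the standard descendant correspondence misses the optimum by a factor of $2^{\Theta(\log^2N)}$ in the worst case. We give a polynomial time algorithm with factor $2^{O(\log^{3/2}N)}$, and prove that the exponent $3/2$ cannot be lowered unless NP has quasi-polynomial time algorithms. The same exponent governs the number of components needed to explain all but a $1/N$ fraction of the variation, compared with the fewest that can explain all of it.

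## 1 Introduction

Object Oriented Data Analysis, introduced by Wang and Marron (2007), treats complex objects such as trees as the units of a statistical study. For populations of binary trees, Aydın, Pataki, Wang, Bullitt and Marron (2009) computed principal component *tree-lines* in linear time and applied them to brain arteries. See Aydın et al. (2012) for richer components, and Alfaro et al. (2014) for a backward version.

These methods take the *correspondence* as given, although it strongly affects the results. Aydın et al. (2009) compared two choices by the size of the support tree (the union of the data trees) and by the variation explained. They recommended the descendant correspondence, which puts the larger subtree on the left. Here we ask how far any efficient method can improve on it, even a method that looks at the whole population before it arranges a single tree.

Our main contribution is a lower bound for all such methods, together with an algorithm that nearly attains it. For trees with at most $N$ nodes, the best approximation ratio for the support tree that is available in polynomial time is
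$$2^{(\log N)^{3/2\pm o(1)}},$$
unless NP has quasi-polynomial time algorithms. The exponent of the descendant correspondence is $2$.

Minimizing the support tree is a smallest common supertree problem in which all roots are matched. Gupta and Nishimura (1995) studied supertrees of two trees. Rautenbach and Werner (2024) considered unrooted trees of unbounded degree. They proved NP-hardness for three trees, and obtained ratio $n/2-1/2+1/n$ for $n$ trees. Akutsu and Halldórsson (2000) proved hardness of approximation for largest common subtrees. Trees of size $N^{O(\log N)}$ that contain all $N$-node trees are classical, see Gol'dberg and Livshits (1968) and Chung, Graham and Coppersmith (1981). For our problem we know of no earlier inapproximability result, and of no ratio in terms of $N$ better than the one given by such universal trees.

Subsections 2.1 and 2.2 set up the problem, and Subsection 2.3 states the results. Section 3 proves them through a series of claims.

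## 2 Problem and Analysis

A *node* is a finite word in the letters $0$ (left) and $1$ (right), and its *depth* is its length. It *turns right at depth $j$* if its $(j+1)$st letter is $1$. A *tree* is a finite nonempty set of nodes that is closed under taking prefixes. The subtree of $t$ at $v$ is $t_v=\{z:vz\in t\}$.

A data set is a list $T=(t_1,\dots,t_n)$ of trees, and $N=\max_i|t_i|\ge2$. Algorithms are deterministic, and running time is measured in the total size of the data. We write $\log$ for $\log_2$.

### 2.1 Tree Correspondence

A *relabeling* is an automorphism of the infinite binary tree. It is specified by the set of nodes at which the two children are swapped. We say that $t$ *embeds* in $W$ if $gt\subseteq W$ for some relabeling $g$. The *overlap*
$$\operatorname{ov}(t,W)=\max_g|gt\cap W|,$$
and a relabeling that attains it, can be found in polynomial time by dynamic programming: for each pair of nodes, try both ways to match their children.

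**Definition 2.1.** A **correspondence** for $T$ is a list $g=(g_1,\dots,g_n)$ of relabelings. Its support tree is $\operatorname{Supp}(gT)=\bigcup_ig_it_i$, and
$$M(T)=\min_g|\operatorname{Supp}(gT)|.$$
A method has **ratio** $R(N)$ if its support tree has at most $R(N)M(T)$ nodes, for all data sets with $N$ sufficiently large.

Call $t$ *sorted* if $|t_{v0}|\ge|t_{v1}|$ for all $v$. The descendant correspondence sorts each data tree. A node of a sorted data tree has depth less than $N$ and at most $\log N$ right turns. So the resulting support has at most $N^{1+\log N}$ nodes, and in particular
$$N\le M(T)\le N^{1+\log N}.\tag{2.1}$$

A simple example shows that the descendant correspondence can lose this much, up to a constant in the exponent. Let $h=K2^K$. For each $\sigma\in\{0,\dots,2^K-1\}^K$, take a trunk from the root to depth $h$. For $i=1,\dots,K$, attach a path of $2^{K-i+1}h$ nodes at depth $(i-1)2^K+\sigma_i$.

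Each attached path is larger than its sibling subtree. After sorting, the trunk therefore turns right exactly at the attachment depths, and the support has at least $2^{K^2}$ nodes. But all these trees embed in one trunk with a path of $2^Kh$ nodes attached at every depth, so $M(T)=2^{O(K)}$. Since $\log N=\Theta(K)$, the descendant correspondence has worst case ratio $2^{\Theta(\log^2N)}$.

### 2.2 Tree-Lines

We use the root as the starting tree. Aydın et al. (2009) showed that the principal component tree-lines can be computed as follows. Weight each node by the number of relabeled data trees that contain it. Then repeatedly choose a path from the root of the support tree whose not yet covered nodes have the largest total weight. If $W_k$ is the union of the first $k$ paths, the projection of a data tree onto the first $k$ components is its intersection with $W_k$.

**Definition 2.2.** The **variation explained** by $k$ components is
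$$X_k(gT)=\sum_i|g_it_i\cap W_k|,$$
and the total variation is $\sum_i|t_i|$.

Note that $|W_k|\le kN$. So the number of components needed to explain everything lies between $|\operatorname{Supp}(gT)|/N$ and $|\operatorname{Supp}(gT)|$. Starting from the intersection tree instead gives $|W_k|\le(k+1)N$, which does not affect our lower bounds.

### 2.3 Worst Case Results

Let QP be the class of problems solvable in time $2^{(\log s)^{O(1)}}$ on inputs of length $s$.

**Theorem 2.1.** *Fix $\varepsilon,\beta>0$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial time algorithm has ratio $2^{(\log N)^{3/2-\varepsilon}}$.*

*(b) Suppose that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{s^\delta})$. Then there is $c>0$ such that no polynomial time algorithm has ratio $2^{c(\log N)^{3/2}/\log\log N}$.*

*(c) Consider inputs $(T,k)$ for which $k$ components explain all variation under some correspondence. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial time algorithm always finds a correspondence under which $\lfloor k2^{(\log N)^{3/2-\varepsilon}}\rfloor$ components explain at least a fraction $1-N^{-\beta}$ of it.*

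*Parts (a) and (b) hold even if every node of every data tree has zero or two children.*

**Theorem 2.2.**

*(a) A polynomial time algorithm finds a correspondence $g$ with*
$$|\operatorname{Supp}(gT)|\le 2N^3\,2^{5\sqrt{\log N\log M}}\,M,\qquad M=M(T).$$
*In particular, its ratio is $2^{O(\log^{3/2}N)}$, and its support tree has at most $2M^9$ nodes.*

*(b) Given $T$ and $k\ge1$, a polynomial time algorithm finds a correspondence $g$ and an integer $k'\le k2^{O(\log^{3/2}N)}$ with*
$$X_{k'}(gT)\ge(1-1/N)\max_{g'}X_k(g'T).$$

The main consequences and limitations are these:

- In the worst case, arranging the trees jointly is much better than sorting them. The support tree is always polynomial in the optimum $M$, while in the example above sorting gives $M^{\Omega(\log M)}$ nodes.
- Under the assumption of Theorem 2.1(b), which is weaker than the Exponential Time Hypothesis, the logarithm of the best ratio is determined up to a factor $O(\log\log N)$.
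- The hard data sets contain quasi-polynomially many trees in $N$. Large samples are unavoidable here, since every correspondence is within a factor $n$ of the optimum.
- We do not determine the best guarantee when only a fixed fraction of the variation, say 90%, has to be explained.

## 3 Optimization proofs

We first prove Theorem 2.1. The plan is to build a gadget in which an algorithm must either double the cost of the trunk or greatly increase the cost of the side branches. We then stack many gadgets, while allowing only a few side branches on each path so that the trees stay small.

We use two published results. Feige, Halldórsson, Kortsarz and Srinivasan (2002) showed that, for some $\varepsilon_0>0$, it is NP-hard to distinguish two kinds of 5-regular graphs $H$:

- *colorable* graphs, which have a proper 3-coloring;
- *far* graphs, in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic.

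Let $H$ have $\nu$ vertices, let $m\ge1$, and put $d=6^m$. A *question* $q$ is an $m$-tuple of directed edges of $H$. Write $e=e(q)$ for the tuple of undirected edges and $u=u(q)$ for the tuple of tails. If $q$ is uniform, so are $e$ and $u$. A *coloring* $b$ of $e$ gives two different colors out of three to the ends of each edge, separately in each coordinate. Number the colorings of each $e$ by $0,\dots,d-1$, and let $b|u$ be the tuple of colors of the tails.

The second result is the parallel repetition theorem of Raz (1998). If a two-prover game has value bounded away from $1$ and answer sets of bounded size, then its $m$-fold repetition has value $2^{-\Omega(m)}$. For far $H$, the game in which one prover colors an edge and the other colors a random end of it has value at most $1-\varepsilon_0/2$. So there is an absolute rational constant $0<\gamma\le1$ such that, for far $H$ and all maps $e\mapsto b(e)$ and $u\mapsto c(u)$,
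$$\Pr_q\big[\,b(e)|u=c(u)\,\big]\le\eta^3,\qquad\eta=2^{-\gamma m}.\tag{3.1}$$

The use of all color permutations in Claim 3.1 follows Feige and Kilian (1998) and Feige et al. (2002). Stacking hard instances along the levels of a tree is in the spirit of Halperin and Krauthgamer (2003).

**The gadget.** Put
$$h=d^2+d+2,\qquad Y=(5\nu)^md^2,\qquad(R_1,R_2,R_3,R_4)=(Y,\;2^md,\;5^md,\;Y/d).$$
Each $R_\theta$ divides $Y$. An *outcome* $\omega$ consists of a class (I or II), a question $q$, two numbers $\xi,a\in\{0,\dots,d-1\}$, and a number $\iota\in\{0,\dots,Y-1\}$. There are $2Y$ outcomes for each $\iota$. The number $\iota$ only serves to equalize costs.

The tree $\tau(\omega)$ has a *trunk leaf* $0^h$, and one or three *side leaves*. The side leaf that branches at depth $j$ is $0^j10^{h-j-1}$. The leaves carry the following tags, where $b$ is the coloring of $e$ numbered $a$.

| Class | Type | Branching depth | Tag |
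|---|---|---|---|
| I, II | 0 | (trunk) | $(0,q,\xi)$ |
| I | 1 | $a$ | $(1,\iota)$ |
| II | 2 | $d$ | $(2,e,b,\iota\bmod R_2)$ |
| II | 3 | $d+1$ | $(3,u,b\vert u,\iota\bmod R_3)$ |
| II | 4 | $d+2+\xi d+a$ | $(4,\iota\bmod R_4)$ |

A *placement* $P$ is a finite set of pairs (tag, node). A tagged tree *fits* $P$ if some relabeling sends every leaf to a node that is paired with its tag. Let $P_\theta$ be the set of pairs with a tag of type $\theta$.

**Claim 3.1.** *If $H$ is colorable, there is a placement with $|P_\theta|\le Y$ for all $\theta$ that every $\tau(\omega)$ fits.*

**Proof:** Fix a proper coloring $\chi$. Number the $m$-tuples $\rho$ of permutations of the three colors by $0,\dots,d-1$. Let $b(e,\rho)$ be the coloring that uses $\rho_i\circ\chi$ in coordinate $i$. For each $e$ the map $\rho\mapsto b(e,\rho)$ is a bijection, and $b(e,\rho)|u$ depends only on $u$ and $\rho$.

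For an outcome of class I take $\rho=a$. For class II take the $\rho$ with $b(e,\rho)=a$. Send the trunk leaf to the node $w$ that turns right exactly at depths $\rho$ and $d+2+\xi d+b(e,\rho)$. Send the side leaf branching at depth $j$ to the node that agrees with $w$ on $j$ letters, differs in the next, and continues with zeros.

Type 1 leaves go to $0^h$. For each of the types 2, 3 and 4, the image depends only on $\rho$. The pairs of the five types are thus determined, respectively, by
$$(q,\xi,\rho),\quad\iota,\quad(e,\rho,\iota\bmod R_2),\quad(u,\rho,\iota\bmod R_3),\quad(\rho,\iota\bmod R_4).$$
Each of these takes $Y$ values. ∎

In this placement every trunk pair serves both classes. For far graphs, that saving is expensive.

**Claim 3.2.** *If $H$ is far, then for every placement $P$ and uniform $\omega$,*
$$\Pr[\tau(\omega)\text{ fits }P]\le\frac1Y\Big(\frac12|P_0|+\eta\sum_{\theta=1}^4|P_\theta|\Big).$$

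**Proof:** We may assume that all nodes in $P$ have depth $h$. Let $\operatorname{lcp}$ denote the length of the longest common prefix. For a nonempty set $Z$ of nodes of depth $h$, put
$$\operatorname{ex}_Z(w)=\max_{z\in Z}\operatorname{lcp}(w,z),\qquad J(Z)=\{\operatorname{lcp}(z,z'):z,z'\in Z,\ z\ne z'\},$$
and let $J(\emptyset)=\emptyset$. The set $J(Z)$ consists of the branching depths of a tree with $|Z|$ leaves, so $|J(Z)|\le|Z|$. Moreover,
$$z\in Z\text{ and }\operatorname{lcp}(w,z)=j\notin J(Z)\quad\Longrightarrow\quad\operatorname{ex}_Z(w)=j,\tag{3.2}$$
since $\operatorname{lcp}(w,z')>j$ would give $\operatorname{lcp}(z,z')=j$.

Fix $\iota$. For $1\le\theta\le4$, let $c_\theta$ count the pairs in $P_\theta$ whose tag ends in $\iota\bmod R_\theta$. The average of $R_\theta c_\theta$ over $\iota$ is $|P_\theta|$. Let $Z_1$ and $Z_4$ be the sets of nodes paired with $(1,\iota)$ and $(4,\iota\bmod R_4)$.

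Call an outcome *exceptional* if it has class I and $a\in J(Z_1)$, or class II and $d+2+\xi d+a\in J(Z_4)$. Since $1/d\le\eta$, the number of exceptional outcomes is at most
$$Yc_1/d+Yc_4/d^2\le\eta(R_1c_1+R_4c_4).\tag{3.3}$$

For each other outcome that fits, fix a relabeling that shows this, and let $w$ be the image of its trunk leaf. By (3.2), $\operatorname{ex}_{Z_1}(w)=a$ in class I, and $\operatorname{ex}_{Z_4}(w)=d+2+\xi d+a$ in class II. The trunk tag determines $q$ and $\xi$, so each pair of $P_0$ is used by at most one such outcome of each class. Hence there are at most $|P_0|+\Delta$ such outcomes, where $\Delta$ counts the pairs used by both classes.

We now bound $\Delta$. If $c_1=0$ then $\Delta=0$, so assume $c_1\ge1$. For $0\le a<d$, let $\Lambda_a(e)$ be the set of $b$ such that $(2,e,b,\iota\bmod R_2)$ is paired with some $w'$ having $\operatorname{ex}_{Z_1}(w')=a$. Define $\Lambda_a(u)$ in the same way from the type 3 tags. Then
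$$\sum_{a,e}|\Lambda_a(e)|\le c_2,\qquad\sum_{a,u}|\Lambda_a(u)|\le c_3.\tag{3.4}$$
Call $q$ *$a$-consistent* if some $b\in\Lambda_a(e)$ has $b|u\in\Lambda_a(u)$.

A pair used by both classes is determined by the values $(q,\xi,a)$ of its class I outcome, and its node $w$ has $\operatorname{ex}_{Z_1}(w)=a<d$. The images of the type 2 and 3 leaves of its class II outcome share their first $d$ letters with $w$. They therefore have the same value of $\operatorname{ex}_{Z_1}$, and $q$ is $a$-consistent. This gives
$$\Delta\le\frac Yd\sum_a\Pr_q[q\text{ is }a\text{-consistent}].$$

Choose a random element from each nonempty list, and apply (3.1). It follows that, with probability at most $\eta^{-2}\eta^3$, the question is $a$-consistent and both its lists have size at most $1/\eta$. Markov's inequality handles the longer lists, so
$$\Pr_q[q\text{ is }a\text{-consistent}]\le\eta\big(1+\mathbb E|\Lambda_a(e)|+\mathbb E|\Lambda_a(u)|\big).$$
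There are $(5\nu/2)^m$ tuples $e$ and $\nu^m$ tuples $u$. Using (3.4) and $c_1\ge1$, we obtain
$$\Delta\le\eta(R_1c_1+R_2c_2+R_3c_3).$$

Together with (3.3), this shows that at most $|P_0|+2\eta\sum_\theta R_\theta c_\theta$ of the $2Y$ outcomes fit. Divide by $2Y$ and average over $\iota$. ∎

**Stacking gadgets.** For a sequence $\boldsymbol\omega=(\omega_1,\dots,\omega_D)$ and $r\ge0$, we define a tree $S_r(\boldsymbol\omega)$ whose leaves are tagged by strings of $D$ symbols.

If $D=0$ or $r=0$, it is a single node with tag $((*,\iota_1),\dots,(*,\iota_D))$. Otherwise, let $\boldsymbol\omega'=(\omega_2,\dots,\omega_D)$. In $\tau(\omega_1)$, replace the trunk leaf by $S_r(\boldsymbol\omega')$, and each side leaf by a copy of $S_{r-1}(\boldsymbol\omega')$. In each inserted tree, put the tag of the replaced leaf in front of every tag.

The height of $S_r(\boldsymbol\omega)$ is at most $Dh$. By induction it has at most $(4D+1)^r$ leaves, because for $D,r\ge1$
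$$(4D-3)^r+4(4D-3)^{r-1}\le(4D+1)^r.\tag{3.5}$$

**Claim 3.3.** *Assume $\eta\le1/2$.*

*(a) If $H$ is colorable, all the trees $S_r(\boldsymbol\omega)$ fit one placement of size at most $(4D+1)^rY^D$.*

*(b) If $H$ is far, then for every placement $P$ and uniform $\boldsymbol\omega$,*
$$\Pr[S_r(\boldsymbol\omega)\text{ fits }P]\le|P|\,Y^{-D}\phi(D,r),\qquad\phi(D,r)=\max(2^{-D},\eta^r).$$

**Proof:** If $D=0$ or $r=0$, the only tag is uniform over $Y^D$ values and $\phi=1$, so both parts hold. We continue by induction on $D$.

For (a), take each pair $(\ell,w)$ from Claim 3.1. Combine it with each pair $(\sigma,z)$ of the placement for $(D-1,r)$ if $\ell$ has type 0, and of the placement for $(D-1,r-1)$ otherwise. Every $S_r(\boldsymbol\omega)$ fits the resulting pairs $(\ell\sigma,wz)$, and (3.5) bounds their number.

For (b), given a gadget tag $\ell$ and a node $w$ of depth $h$, let
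$$P^{\ell,w}=\{(\sigma,z):(\ell\sigma,wz)\in P\}.$$
The sizes of these placements sum to at most $|P|$. Let $P'$ be the set of $(\ell,w)$ such that the tree inserted at a leaf with tag $\ell$ fits $P^{\ell,w}$. That tree is $S_r(\boldsymbol\omega')$ or $S_{r-1}(\boldsymbol\omega')$ according to the type of $\ell$, so $P'$ is independent of $\omega_1$.

If $S_r(\boldsymbol\omega)$ fits $P$, then $\tau(\omega_1)$ fits $P'$. Apply Claim 3.2 given $\boldsymbol\omega'$, and then bound each $\Pr[(\ell,w)\in P']$ by induction. The probability is at most
$$|P|\,Y^{-D}\max\big(\tfrac12\phi(D-1,r),\ \eta\,\phi(D-1,r-1)\big).$$
As $\eta\le1/2$, the maximum is at most $\phi(D,r)$. ∎

**Removing the tags.** For $\sigma\in\{0,\dots,2^K-1\}^K$, let $C_\sigma$ be the tree of all nodes of depth at most $K2^K$ whose right turns occur only at the depths $(i-1)2^K+\sigma_i$, $1\le i\le K$. It has $2^K$ leaves and $2^{O(K)}$ nodes.

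**Claim 3.4.** *For every tree $W$, there are at most $|W|(\log|W|)^K$ pairs $(\sigma,w)$ such that $C_\sigma$ embeds in $W_w$.*

**Proof:** Walk down an embedded copy of $C_\sigma$. At each of its branching nodes, take a child whose subtree in $W$ is no larger than that of its sibling. The walk ends at a node $z\in W$, which determines $w$ as its ancestor $K2^K$ levels up.

On the path from the root to $z$, the size of the subtree of $W$ drops by at least half at most $\log|W|$ times. The $K$ branching steps are among these steps, and they determine $\sigma$. ∎

**Claim 3.5.** *Let $L$ be a sufficiently large integer with $(\log\nu)^2\le L\le\nu$. In time $2^{O(L^2)}$ one can construct from $H$ a data set $T$ with $\log N=\Theta(L)$, and numbers $V=2^{O(L^2)}$ and*
$$G=\Theta\Big(\frac{L^{3/2}}{\sqrt{\log L\log\nu}}\Big),$$
*with the following properties.*

*(a) If $H$ is colorable, then $M(T)\le V2^{O(L)}$.*

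*(b) If $H$ is far and $|W|\le V2^G$, then at most half of the data trees embed in $W$.*

**Proof:** Put
$$r=\Big\lfloor\frac L{\log L}\Big\rfloor,\quad m=\Big\lfloor\sqrt{\frac{L\log L}{\log\nu}}\Big\rfloor,\quad D=mr,\quad V=Y^D,\quad G=\frac{\gamma mr}2.$$
Then $L^{1/4}\le m\le\sqrt L$, so $\eta\le1/2$ and $G=\Omega(L^{5/4}/\log L)$.

Tags are strings over at most $6Y$ symbols, and
$$D\lceil\log(6Y)\rceil=O(rm^2\log\nu)=O(L^2).$$
With $K$ a large constant multiple of $L$, we can therefore encode the tags injectively by elements $\sigma\in\{0,\dots,2^K-1\}^K$. For each of the $(2Y^2)^D=2^{O(L^2)}$ sequences $\boldsymbol\omega$, form a data tree from $S_r(\boldsymbol\omega)$ by replacing every leaf with the tree $C_\sigma$ that encodes its tag.

Each of $(4D+1)^r$, $Dh$ and $|C_\sigma|$ is $2^{O(L)}$, and $|C_\sigma|\ge2^K$. This gives $\log N=\Theta(L)$ and the running time.

For (a), take the placement of Claim 3.3(a), whose nodes have depth at most $Dh$. For each of its pairs $(\sigma,w)$, take the path to $w$ and a copy of $C_\sigma$ rooted at $w$. The union has at most $V2^{O(L)}$ nodes, and every data tree embeds in it.

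For (b), if a data tree embeds in $W$, then its tagged tree fits the placement counted in Claim 3.4. Here $\phi(D,r)=2^{-2G}$ and $\log|W|=O(L^2)$. By Claim 3.3(b), the fraction of data trees that embed is at most
$$|W|(\log|W|)^KV^{-1}2^{-2G}\le2^{-G+O(L\log L)}\le\tfrac12.\qquad∎$$

**Proof of Theorem 2.1:** Suppose that a polynomial time algorithm has ratio at most $2^{G/2}$ on the data sets of Claim 3.5. Since $L=o(G)$, its support tree has at most $V2^G$ nodes when $H$ is colorable. When $H$ is far, every support tree is larger than that. So the two cases can be distinguished in time $2^{O(L^2)}$.

For (a), we may assume $\varepsilon\le1/2$. Take $L=\lceil(\log\nu)^{1/\varepsilon}\rceil$. The running time is quasi-polynomial in $\nu$. Also $G=\Omega(L^{3/2-\varepsilon/2}/\sqrt{\log L})$, so $(\log N)^{3/2-\varepsilon}=o(G)$, as required.

For (b), we may assume $\delta\le1$. The reduction from 3-SAT gives $\nu\le s^A$ for a constant $A\ge1$. Take $L=\lceil\nu^{\delta/(3A)}\rceil$. The running time is $2^{O(s^{2\delta/3})}$, and $G=\Theta(L^{3/2}/\log L)$. Thus $c(\log N)^{3/2}/\log\log N\le G/2$ for a sufficiently small $c=c(\delta)$.

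To obtain trees with zero or two children at every node, replace each $t$ by $t\cup\{v0,v1:v\in t\}$. This operation commutes with relabelings and unions, and changes every size $x$ to $2x+1$. So (a) and (b) carry over.

For (c), take the data set used in (a), and let $N_0$ be its largest tree size. Append a path of $z=N_0^{\lceil2/\beta\rceil}$ nodes to every leaf. Now $z\le N\le2N_0z$, so $\log N=\Theta(L)$ still holds. If $H$ is colorable, the smallest support tree grows by a factor of at most $z+1$. Hence $k=V2^{CL}$ components explain everything, for a suitable constant $C$.

Let $H$ be far, and take any correspondence. The union $W$ of the allowed paths has $V2^{o(G)}$ nodes. By Claim 3.5(b), at least half of the data trees have an original leaf outside $W$, and the path appended there is entirely unexplained. The unexplained fraction is at least
$$\frac{z/2}{2N_0z}=\frac1{4N_0}>N^{-\beta}.$$
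Running the algorithm for its time bound, and computing the variation explained by its output, would therefore distinguish the two cases in quasi-polynomial time. ∎

We turn to the algorithm. The idea is to give each data tree a short list of possible node positions, such that a good arrangement lies both in this list and in a second short list that depends only on the unknown optimum.

Let $t$ be sorted. At a non-leaf node $u$, let
$$x(u)=\frac{|t_{u1}|}{|t_{u0}|+|t_{u1}|}\le\frac12.$$
We call $1-x(u)$ and $x(u)$ the *shares* of the left and right child. Let $\operatorname{Anc}(v)$ be the set of proper prefixes of $v\in t$, and $\operatorname{Rt}(v)$ the set of those at which $v$ turns right. The shares along the path to $v$ have product at least $1/|t|$, and the share taken at $u$ is at most $1-x(u)\le\exp(-x(u))$. Therefore
$$\prod_{u\in\operatorname{Rt}(v)}x(u)\ge\frac1{|t|},\qquad\sum_{u\in\operatorname{Anc}(v)}x(u)\le\ln|t|.\tag{3.6}$$

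For $Q\ge1$, consider the pairs $(v,S)$ with $v\in t$, $S\subseteq\operatorname{Anc}(v)$ and $\prod_{u\in S}x(u)\ge1/Q$. For each pair, change the letters of $v$ that follow the prefixes in $S$. Let $A_Q(t)$ be the set of nodes so obtained.

**Claim 3.6.** *$A_Q(t)$ is a tree that contains $t$. It has at most $Q|t|^2$ nodes, and can be computed in time polynomial in $Q$ and $|t|$.*

**Proof:** The choice $S=\emptyset$ gives $t$. Passing to a prefix of $v$, and restricting $S$, cannot decrease the product. So $A_Q(t)$ is a tree, and the pairs can be generated one letter at a time. For fixed $v$, the number of sets $S$ is at most $Q\prod_{u\in\operatorname{Anc}(v)}(1+x(u))$, which is at most $Q|t|$ by (3.6). ∎

**Claim 3.7.** *Let $U$ be a tree with at most $M$ nodes, where $M\ge N$, and put $F=2^{\sqrt{\log N\log M}}$. There is a set $B$ of at most $MF^4$ nodes with the following property. For every sorted $t$ with $|t|\le N$, and every $Q\ge NF$, some relabeling $g$ satisfies*
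$$|gt\cap A_Q(t)\cap B|\ge\operatorname{ov}(t,U).$$

**Proof:** We may assume that $U$ is sorted. Write $y$ for its right shares. Put $\lambda=\sqrt{\log M/\log N}\ge1$, so that $N^\lambda=M^{1/\lambda}=F$.

For each $w\in U$, put into $B$ every node of the same depth that turns right exactly at the depths of the members of $S_1\cup S_2$, where

- $S_1\subseteq\{u\in\operatorname{Rt}(w):y(u)\le2^{-\lambda}\}$;
- $S_2\subseteq\operatorname{Anc}(w)$, $|S_2|\le\log N$, and $\prod_{u\in S_2}y(u)\ge1/F$.

By (3.6), $S_1$ is chosen from a set with at most $(\log M)/\lambda$ members, so it has at most $F$ values. Every $S_2$ satisfies
$$\prod_{u\in S_2}\frac{y(u)}\lambda\ge F^{-1}\lambda^{-\log N}\ge F^{-2},$$
since $\log\lambda\le\lambda$. The sum of these products over all subsets of $\operatorname{Anc}(w)$ is at most $\exp((\ln M)/\lambda)=F$. So $S_2$ has at most $F^3$ values, and $|B|\le MF^4$.

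Let $f$ attain $\operatorname{ov}(t,U)$, and let $t'=\{v\in t:fv\in U\}$. Call a non-leaf node $u$ of the tree $t'$ *guided* if $y(fu)\le x(u)^\lambda$. Let $g$ swap the children of $u$ exactly when $u$ is guided and $f$ swaps them. It suffices to show that $gv\in A_Q(t)\cap B$ for every $v\in t'$.

Let $S$ be the set of ancestors of $v$ at which $g$ swaps. Over the members of $S$ where $v$ turns right, the product of $x(u)$ is at least $1/N$. At the other members, $fv$ turns right and $x(u)\ge y(fu)^{1/\lambda}$. By (3.6) for $U$, their product is at least $M^{-1/\lambda}=1/F$. Hence $gv\in A_Q(t)$.

Now consider an ancestor $u$ of $v$ such that $gv$ turns right at the depth of $u$. If $u$ is guided, then $fv$ also turns right there, and $y(fu)\le2^{-\lambda}$. Put $fu$ into $S_1$. Otherwise $v$ turns right at $u$, and $y(fu)>x(u)^\lambda$. Put $fu$ into $S_2$. There are at most $\log N$ ancestors of the second kind, and their values $y(fu)$ have product at least $N^{-\lambda}=1/F$. Taking $w=fv$ shows that $gv\in B$. ∎

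**Proof of Theorem 2.2:** Sort all the data trees.

For (a), run the following procedure for each power of two $Q\le2nN^2$. Start with $W=\emptyset$. For $i=1,\dots,n$, if $t_i$ does not embed in $W$, replace $W$ by $W\cup A_Q(t_i)$. Keep the smallest final $W$, and return embeddings of the data trees in it. By Claim 3.6 this takes polynomial time.

Apply Claim 3.7 to an optimal support tree $U$. Since $F\le M\le nN$, one of the runs has $NF\le Q\le2NF$. In that run each $t_i$ has a relabeled copy inside $A_Q(t_i)\cap B$. If $t_i$ does not embed in $W$, this copy is not contained in $W$, so the update adds a new member of $B$. Thus there are at most $MF^4$ updates, each of at most $2N^3F$ nodes. This proves the displayed bound, and its two consequences follow from (2.1).

For (b), we may assume $k\le\min(nN,N^{1+\log N})$, since otherwise $k$ components explain everything under the descendant correspondence. Let $X^*=\max_{g'}X_k(g'T)$, and note that $X^*\ge n$. Apply Claim 3.7, with $M=kN$, to the tree $U=W_k$ of a maximizing correspondence. Then $F=2^{O(\log^{3/2}N)}$ and $F\le nN^2$.

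Choose an integer $\bar F\in[F,2F]$, and put $Q=N\bar F$. Let $W$ consist of the nodes that lie in $A_Q(t_i)$ for at least $n/(2NM\bar F^4)$ indices $i$. Then $W$ is a tree with at most $2N^4\bar F^5M$ nodes. The members of $B\setminus W$ occur in the lists at most $n/(2N)$ times in total, so
$$X:=\sum_i\operatorname{ov}(t_i,W)\ge X^*-\frac n{2N}\ge\Big(1-\frac1{2N}\Big)X^*.$$

Return a correspondence $g$ that attains these overlaps. The tree $W\cap\operatorname{Supp}(gT)$ has weight $X$, and is a union of at most $|W|$ paths from the root. Hence the $(j+1)$st principal component adds at least $(X-X_j(gT))/|W|$ to the variation explained. For
$$k'=|W|\lceil\ln(2N)\rceil\le k2^{O(\log^{3/2}N)}$$
we get $X_{k'}(gT)\ge(1-1/(2N))X\ge(1-1/N)X^*$. ∎
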